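\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Arel}{\mathcal{A}_{rel}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title[Convergence to first order MFGs by a single deviation]{On the convergence to first order mean field games: a proof by a single deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Fischer and Silva that limits of symmetric $N$-player Nash equilibria in randomized distributed open-loop strategies are Lagrangian equilibria of a first order mean field game. The setting is theirs: the costs are continuous and bounded below, the running cost is convex with superlinear power growth in the velocity, the initial law has compact support, and strategies obey an energy bound large enough not to exclude best responses. The proof tests the Nash inequality against one explicit deviation, the same for all $N$. It uses no measurable selection, no disintegration and no compactness argument for laws of random measures.
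\end{abstract}

\maketitle

{\small\noindent{\bf AMS-Subject Classification:} 49N70, 49N80, 60B10, 91A06.}

\section{Introduction}

This note aims to reduce to a few lines the passage from $N$-player Nash equilibria to first order Mean Field Games (MFGs) in Lagrangian form. MFGs were proposed by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} to describe differential games with many small, similar players. Justifying the model requires showing that equilibria of the finite games accumulate only at equilibria of the limit game. For stochastic games, this was done by Fischer \cite{F} and Lacker \cite{L16} for open-loop strategies; for closed-loop strategies, see \cite{CDLL,L20}.

Fischer and Silva \cite[Theorem 3.1]{FS} gave a direct proof for deterministic dynamics with independent, identically distributed initial positions. They first identify the limit law of the empirical measures, using compactness of a space of laws of random measures and a countable separating family of test functions. Next, they pass to the limit in the Nash inequality and obtain an inequality between averaged costs. Finally, they recover the optimality of individual trajectories \cite[Proposition 3.1]{FS}. This last step requires the disintegration theorem, a regularity analysis of the set-valued map of minimizers, and the Kuratowski--Ryll-Nardzewski selection theorem.

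Related results are known for static games. Blanchet and Carlier \cite{BC}, building on \cite{C}, treat equicontinuous costs, and Lipschitz costs in the case of mixed strategies. Lacker and Ramanan \cite{LR} treat pure strategies and continuous costs. These results do not apply as stated, since on a compact set of trajectories our cost is in general only lower semicontinuous. Machado, Mazanti and Pfeiffer \cite{MMP} allow lower semicontinuous individual costs in potential games with pairwise interaction; their characterization of equilibria again uses a measurable selection.

Here, we never take limits of equilibrium costs. Suppose that a path $\bar\gamma$ is beaten, in the limit game, by a path $\eta$ with the same starting point. We offer a player the following deviation: \emph{whenever your path falls in a small neighborhood $U$ of $\bar\gamma$, follow instead the translate of $\eta$ that starts at your position}. For large $N$, Chebyshev's inequality shows that this lowers the expected cost of every path in $U$. Hence the equilibrium gives no mass to $U$, and neither does its limit. The only preparation needed is the semicontinuity of the cost, which we prove in full.

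The ingredients have precedents. The variance estimate and the translation of competitors both occur in \cite{FS}. A local exchange of trajectories near a point of the support is used by Graber \cite[Theorem 2.4]{G} to show that minimizers of a potential are Lagrangian equilibria. The semicontinuity property and the truncation method used to prove it are classical; see \cite{B} and \cite[Theorem 3.23]{D}. The simplification comes from making the local exchange in the $N$-player game, on a neighborhood chosen from the limit game. This removes the averaged inequality, and with it everything needed to obtain and to exploit it.

Section~\ref{sec_game} sets up the $N$-player game and proves the required properties of the cost. Section~\ref{sec_conv} states and proves the convergence result, Theorem~\ref{main}. There we also make explicit the condition on the energy bound that is used in \cite{FS}, and show by an example that it cannot be omitted. Numbered references to \cite{FS} are to the arXiv version; none of its results is used in our proofs.

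\section{The $N$-player game}\label{sec_game}

For a Polish metric space $X$, let $\PP(X)$ be the set of Borel probability measures on $X$. Let $\PP_1(X)$ consist of those with finite first moment, with the Monge--Kantorovich distance $d_1$. If $X$ is compact, then $\PP(X)$ is compact for the narrow topology, and $d_1$ metrizes this topology (see \cite[Chapter 7]{V}). The image of a measure $m$ under a Borel map $\varphi$ is written $\varphi\sharp m$.

The data are a horizon $T>0$, an initial law $m_0\in\PP(\RR^d)$, a running cost $\ell:\RR^d\times\RR^d\times\PP_1(\RR^d)\to\RR$ and a terminal cost $\Phi:\RR^d\times\PP_1(\RR^d)\to\RR$. We work under the assumption of \cite{FS}:

\medskip\noindent
{\bf (A1)} The set $\supp(m_0)$ is compact, $\ell$ and $\Phi$ are continuous, $\inf\Phi>-\infty$, and $\ell$ is convex in its first variable. For some $q>1$ and $\underline c_\ell,\overline c_\ell,C_\ell>0$,
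\begin{equation}\label{growth}
\underline c_\ell|\alpha|^q-C_\ell\le\ell(\alpha,x,\mu)\le\overline c_\ell|\alpha|^q+C_\ell\qquad\text{for all }(\alpha,x,\mu).
\end{equation}

\medskip
Equip $\Gamma:=C([0,T];\RR^d)$ with the supremum norm, write $e_t(\gamma):=\gamma(t)$, and abbreviate $W^{1,q}:=W^{1,q}([0,T];\RR^d)$. A path $\gamma\in W^{1,q}$ facing a population $\nu\in\PP_1(\Gamma)$ has cost
\[
J(\gamma,\nu):=\int_0^T\ell(\dot\gamma(t),\gamma(t),e_t\sharp\nu)\,\dd t+\Phi(\gamma(T),e_T\sharp\nu).
\]
Fix an energy bound $C>0$, arbitrary for now, and set
\[
Q:=\Big\{\gamma\in W^{1,q}\;\Big|\;\gamma(0)\in\supp(m_0),\ \int_0^T|\dot\gamma(t)|^q\,\dd t\le C\Big\}\subseteq\Gamma .
\]

The set $Q$ is compact. Indeed, its elements satisfy $|\gamma(t)-\gamma(s)|\le C^{1/q}|t-s|^{1-1/q}$, so it is relatively compact by the Arzel\`a--Ascoli theorem. If $\gamma_n\in Q$ and $\gamma_n\to\gamma$ uniformly, then every weak limit point $a$ of the bounded sequence $(\dot\gamma_n)$ in $L^q$ satisfies $\gamma(t)=\gamma(0)+\int_0^ta$ and $\|a\|_{L^q}^q\le C$. Thus $\gamma\in Q$, and $\dot\gamma_n\rightharpoonup\dot\gamma$ in $L^q$. The same H\"older bound, integrated against a coupling of $\nu,\nu'\in\PP(Q)$, gives
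\begin{equation}\label{marginals}
d_1(e_t\sharp\nu,e_s\sharp\nu')\le d_1(\nu,\nu')+C^{1/q}|t-s|^{1-1/q}.
\end{equation}
In particular, $(t,\gamma,\nu)\mapsto(\gamma(t),e_t\sharp\nu)$ is continuous on the compact space $[0,T]\times Q\times\PP(Q)$.

For $\eta,\gamma\in Q$, let
\[
\tau_\eta(\gamma):=\eta-\eta(0)+\gamma(0)\in Q
\]
be the translate of $\eta$ that starts where $\gamma$ does.

\begin{lemma}\label{lem_cost}
Under {\bf (A1)}, the function $J$ is bounded and lower semicontinuous on $Q\times\PP(Q)$. For each $\eta\in Q$, the function $(\gamma,\nu)\mapsto J(\tau_\eta(\gamma),\nu)$ is continuous on this space.
\end{lemma}

\begin{proof}
The terminal cost is continuous on $Q\times\PP(Q)$, hence bounded, so only the integral term needs attention. It is bounded by \eqref{growth}. Since the velocity of $\tau_\eta(\gamma)$ is always $\dot\eta$, the last assertion follows by dominated convergence.

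To prove lower semicontinuity, let $(\gamma_n,\nu_n)\to(\gamma,\nu)$ and put
\[
\ell_n(\alpha,t):=\ell(\alpha,\gamma_n(t),e_t\sharp\nu_n),\qquad
\ell_\infty(\alpha,t):=\ell(\alpha,\gamma(t),e_t\sharp\nu).
\]
By uniform continuity on compact sets, $\ell_n\to\ell_\infty$ uniformly on $\{|\alpha|\le R\}\times[0,T]$ for every $R$. We may therefore choose $R_n\to\infty$ and $\eps_n\to0$ such that $|\ell_n-\ell_\infty|\le\eps_n$ on $\{|\alpha|\le R_n\}\times[0,T]$. Let $a_n:=\dot\gamma_n\mathbf 1_{\{|\dot\gamma_n|\le R_n\}}$. Then $\|a_n-\dot\gamma_n\|_{L^1}\le CR_n^{1-q}\to0$, so $a_n\rightharpoonup\dot\gamma$ in $L^1$. For large $n$, \eqref{growth} gives $\ell_n(\alpha,t)\ge C_\ell\ge\ell_n(0,t)$ whenever $|\alpha|>R_n$. Hence
\[
\int_0^T\ell_n(\dot\gamma_n(t),t)\,\dd t\ge\int_0^T\ell_n(a_n(t),t)\,\dd t\ge I(a_n)-T\eps_n,
\]
where $I(a):=\int_0^T\ell_\infty(a(t),t)\,\dd t$. The functional $I:L^1\to(-\infty,+\infty]$ is convex and, by Fatou's lemma, strongly lower semicontinuous. It is therefore weakly lower semicontinuous, and $\liminf_nI(a_n)\ge I(\dot\gamma)$, as required.
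\end{proof}

We can now describe the game with $N\ge2$ players. Each of them chooses an element of
\[
\Arel:=\{m\in\PP(Q)\mid e_0\sharp m=m_0\},
\]
called a \emph{randomized distributed open-loop strategy}. The paths are then drawn independently, and each player pays $J$, evaluated at that player's own path and at the empirical measure of the other paths. Suppose that all opponents of a player use $m_N\in\Arel$. Their empirical measure is
\[
\mu_N:=\frac1{N-1}\sum_{j=2}^N\delta_{Y_j^N},\qquad Y_2^N,\dots,Y_N^N\ \text{independent with law }m_N,
\]
and the expected cost of the strategy $m\in\Arel$ is
\[
J^N_{rel}(m;m_N,\dots,m_N)=\int_Q\mathbf E\big[J(\gamma,\mu_N)\big]\,\dd m(\gamma).
\]
This is well defined by Lemma~\ref{lem_cost}.

\begin{definition}
A strategy $m_N\in\Arel$ is a \emph{symmetric Nash equilibrium} of the $N$-player game if
\begin{equation}\label{nash}
J^N_{rel}(m_N;m_N,\dots,m_N)\le J^N_{rel}(m;m_N,\dots,m_N)\qquad\text{for all }m\in\Arel.
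\end{equation}
\end{definition}

The existence of such equilibria is the separate result \cite[Proposition 2.1]{FS}. What follows applies to any given sequence of them.

\section{Convergence to the mean field game limit}\label{sec_conv}

We first recall the equilibrium notion for the limit game.

\begin{definition}
A measure $m_*\in\PP_1(\Gamma)$ with $e_0\sharp m_*=m_0$ is a \emph{Lagrangian MFG equilibrium} if every $\bar\gamma\in\supp(m_*)$ belongs to $W^{1,q}$ and minimizes $J(\cdot,m_*)$ among the paths in $W^{1,q}$ that start at $\bar\gamma(0)$.
\end{definition}

This definition imposes no energy bound on competitors. As in \cite{FS}, the constant $C$ must therefore be so large that nothing is gained by leaving $Q$:
\begin{equation}\label{large}
\inf_{\gamma\in Q,\ \gamma(0)=x}J(\gamma,m)=\inf_{\gamma\in W^{1,q},\ \gamma(0)=x}J(\gamma,m)
\qquad\text{for all }x\in\supp(m_0),\ m\in\Arel.
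\end{equation}
In \cite[Lemma 2.1]{FS}, the constant is obtained by comparison with paths at rest. That choice gives \eqref{large}. Precisely, suppose that
\begin{equation}\label{explicit}
M:=\sup_{\supp(m_0)\times\PP_1(\RR^d)}\Phi<\infty
\qquad\text{and}\qquad
\underline c_\ell\,C\ge2TC_\ell+M-\inf\Phi .
\end{equation}
By \eqref{growth}, a path from $x\in\supp(m_0)$ that is not in $Q$ costs more than $\underline c_\ell C-TC_\ell+\inf\Phi\ge TC_\ell+M$, while the path resting at $x$ lies in $Q$ and costs at most $TC_\ell+M$. The finiteness of $M$ is left implicit in \cite{FS}; see Remark~\ref{rem_example}.

\begin{theorem}\label{main}
Assume {\bf (A1)}, let $C>0$, and for each $N\ge2$ let $m_N$ be a symmetric Nash equilibrium of the $N$-player game. Then $(m_N)$ has a narrowly convergent subsequence. For any such subsequence $(m_{N_k})$, the limit $m_*$ belongs to $\Arel$ and the following hold.
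\begin{itemize}
\item[{\rm(i)}] Every $\bar\gamma\in\supp(m_*)$ minimizes $J(\cdot,m_*)$ among the paths in $Q$ that start at $\bar\gamma(0)$.
\item[{\rm(ii)}] If $C$ satisfies \eqref{large}, in particular under \eqref{explicit}, then $m_*$ is a Lagrangian MFG equilibrium.
\item[{\rm(iii)}] $\sup_{t\in[0,T]}d_1(e_t\sharp m_{N_k},e_t\sharp m_*)\to0$ as $k\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Convergent subsequences exist because $\PP(Q)$ is compact. Inequality \eqref{marginals} gives (iii), and also $e_0\sharp m_*=m_0$. Assertion (ii) is immediate from (i) and \eqref{large}. We prove (i), with $N$ running along the subsequence.

Let $\bar\gamma,\eta\in Q$ satisfy $\eta(0)=\bar\gamma(0)$ and $J(\eta,m_*)<J(\bar\gamma,m_*)$. We have to show that $\bar\gamma\notin\supp(m_*)$. Consider the gain from switching to a translate of $\eta$,
\[
G(\gamma,\nu):=J(\gamma,\nu)-J(\tau_\eta(\gamma),\nu),\qquad(\gamma,\nu)\in Q\times\PP(Q).
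\]
By Lemma~\ref{lem_cost}, $G$ is bounded and lower semicontinuous. Since $\tau_\eta(\bar\gamma)=\eta$, we have $G(\bar\gamma,m_*)>0$. Hence $G\ge\delta$ on $U\times V$ for some $\delta>0$ and some open neighborhoods $U$ of $\bar\gamma$ in $Q$ and $V$ of $m_*$ in $\PP(Q)$. By the definition of the narrow topology, we may take
\[
V=\Big\{\nu\in\PP(Q)\;\Big|\;\Big|\int\psi_i\,\dd(\nu-m_*)\Big|<1\ \text{ for }i=1,\dots,r\Big\}
\]
with $\psi_1,\dots,\psi_r\in C(Q)$. The random variable $\int\psi_i\,\dd\mu_N$ has mean $\int\psi_i\,\dd m_N$ and variance at most $\|\psi_i\|_\infty^2/(N-1)$. Chebyshev's inequality thus yields
\begin{equation}\label{cheb}
p_N:=\mathbf P(\mu_N\notin V)\le\sum_{i=1}^r\bigg[\frac{\|\psi_i\|_\infty^2}{N-1}+\Big(\int\psi_i\,\dd(m_N-m_*)\Big)^2\bigg]\longrightarrow0 .
\end{equation}

Define $S:Q\to Q$ to be $\tau_\eta$ on $U$ and the identity outside $U$. This map is Borel and preserves starting points, so $S\sharp m_N\in\Arel$. Taking $m=S\sharp m_N$ in \eqref{nash}, we get
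\begin{equation}\label{key}
0\ge\int_U\mathbf E\big[G(\gamma,\mu_N)\big]\,\dd m_N(\gamma)\ge m_N(U)\,\big[\delta(1-p_N)-\|G\|_\infty\,p_N\big].
\end{equation}
The last bracket tends to $\delta>0$, so $m_N(U)=0$ for all large $N$. As $U$ is open, $m_*(U)\le\liminf_Nm_N(U)=0$. Therefore $\bar\gamma\notin\supp(m_*)$.
\end{proof}

\begin{remark}\label{rem_example}
Assertion (i) is condition (3.2) of \cite{FS}, obtained here under {\bf (A1)} alone and for every $C$. To pass from it to (ii), a condition such as \eqref{large} is needed, and {\bf (A1)} does not guarantee that any $C$ satisfies it. Take $d=T=1$, $q=2$, $m_0=\delta_0$ and
\[
\ell(\alpha,x,\mu)=\alpha^2,\qquad\Phi(x,\mu)=\Big(x-2\int y\,\dd\mu(y)-2\Big)^2 .
\]
Then {\bf (A1)} holds, but $M=\infty$. If the population has terminal mean $b$, the cheapest path from $0$ to $x$ is the straight line. Its cost $x^2+(x-2b-2)^2$ is strictly decreasing for $x\le b+1$. Paths in $Q$ end in $[-\sqrt C,\sqrt C]$, so the Dirac mass at $t\mapsto\sqrt C\,t$ is a symmetric Nash equilibrium for every $N$. Whatever the value of $C$, it is not a Lagrangian MFG equilibrium, because $t\mapsto(\sqrt C+1)t$ does strictly better. On the other hand, the terminal cost is bounded under assumption (A2) of \cite[Section 4]{FS}. In that setting, \eqref{explicit} holds for all large $C$.
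\end{remark}

\begin{remark}
The proof gives two further facts. First, $U$ is disjoint from $\supp(m_{N_k})$ for large $k$. Hence every uniform limit of paths $\gamma_k\in\supp(m_{N_k})$ has the minimizing property in (i), whether or not it lies in $\supp(m_*)$. Second, suppose that \eqref{nash} holds only up to an additive error $\eps_N\to0$. Then the left-hand side of \eqref{key} becomes $\eps_N$, so $m_N(U)\le2\eps_N/\delta$ for large $N$ in the subsequence. Thus Theorem~\ref{main} also holds for such approximate equilibria.
\end{remark}

\end{document}
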